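# Self-Correction Without an Oracle: A Sharp Quasi-Polynomial Threshold for Self-Consuming Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consuming training can be stabilized by an idealized correction that mixes the current model with the optimal one. Practical correctors do not know the optimal model, and they edit samples one at a time. We determine how much of the guarantee survives these two restrictions. Suppose every generation must stay within $\delta$ of a true parameter that is known only up to a ball, and real data is too scarce to ensure this. For every regular exponential family, we prove that no schedule of pointwise correctors extends the life of the loop by more than a constant factor until the number of synthetic samples per generation reaches $2^{(1/2-o(1))\log_2^2(1/\delta)}$. The constant $1/2$ is sharp. For Gaussian means, we construct a periodic schedule of tiny edits that uses no information about the truth and, just above this threshold, keeps the loop accurate for superpolynomially many generations. With $m$ samples per generation, the best long-run accuracy is therefore $2^{-\sqrt{2\log_2 m}}$ up to polylogarithmic factors, against about $m^{-1/2}$ for idealized correction.

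## 1. Introduction

A generative model that is retrained on its own samples inherits fresh sampling error in every generation. With $m$ samples per generation and no real data, the error of a parametric model passes $\delta$ after about $m\delta^2$ generations.

Gillman et al. (2024) propose correcting the samples before retraining. Their Theorem 4.3 analyzes the ideal correction
$$\pi_\gamma p_\theta=\frac{p_\theta+\gamma p_{\theta^\star}}{1+\gamma},$$
and their Conjecture 4.7 proposes that correction permits a larger share of synthetic data.

The ideal correction acts on a whole distribution and uses the optimal parameter $\theta^\star$. The correctors in their MNIST and human motion experiments act on single samples and do not use $\theta^\star$. Their Section 6 argues that a full description of the target is unnecessary. Their Appendix C gives a condition under which a pointwise map reproduces $\pi_\gamma$, but its example draws from the target.

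We ask how far the theory extends to pointwise correctors that do not know the answer. Ignorance alone is not an obstacle. Rounding the current parameter to a grid stops the accumulation of error and needs no knowledge of $\theta^\star$. The question is whether edits to individual samples can do the same job.

Our **lower bound** (Theorem 4.3) holds for every regular exponential family when real data is scarce:

1. Below a quasi-polynomial sample size, every pointwise corrector fails after $O(m\delta^2)$ generations, as the uncorrected loop does. The corrector may be randomized, discontinuous, unbounded, and different in each generation.
2. If the same corrector is used in every generation, this persists up to a stretched-exponential sample size.

Our **construction** (Theorem 5.1) shows that the first bound cannot be improved:

1. For Gaussian means, a periodic schedule stabilizes the loop at the same quasi-polynomial threshold, with the same constant in the exponent.
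2. The schedule depends only on $\delta$ and the dimension, and it moves each sample by at most $\delta$.

The table summarizes the Gaussian case with no real data. Here $L=\log_2(1/\delta)$ and $T$ is the number of generations.

| Correction | Samples per generation |
|---|---|
| None | $\Theta(T\delta^{-2})$ |
| Ideal, fixed $\gamma>0$ | $O(\delta^{-2}\log T)$ suffice |
| Rounding the current parameter | $O(\delta^{-2}\log T)$ suffice |
| Pointwise, fixed (**new**) | $\min\{cT\delta^{-2},\,2^{c\delta^{-1/3}}\}$ are necessary |
| Pointwise, scheduled (**new**) | $\min\{cT\delta^{-2},\,2^{L^2/2-O(L\log L)}\}$ are necessary |
| Pointwise, scheduled (**new**) | $2^{L^2/2+O(L\log L)}\log T$ suffice |

## 2. Related Work

### 2.1 Stabilizing Self-Consuming Loops

Collapse can be prevented by mixing in real data (Bertrand et al., 2023) or by accumulating data (Gerstgrasser et al., 2024). Turgeman and Tirer (2026) determine exactly how much fresh data a Gaussian loop needs. Without real data, Shumailov et al. (2023) and Xu et al. (2025) show that superlinear growth of the sample size controls the error. Kanabar and Gastpar (2025) prove minimax bounds for recursive estimation of discrete distributions.

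Closer to us, Yi et al. (2025) study a verifier that knows a ball containing the truth. They show that retraining converges to the center of that ball. Han et al. (2025) train a filter to contract toward a reference estimate. These works analyze particular filters. We use the model of expert knowledge of Yi et al., optimize over all pointwise edits, and ask for accuracy much finer than the radius of the ball.

### 2.2 Memory in Chains of Learners

Chazelle and Wang (2016) show that logarithmic sample sizes sustain iterated learning over a finite hypothesis class, which is the principle behind rounding. The chain of nonlinear neurons of Toyoizumi (2012) is mathematically a Gaussian loop with a fixed pointwise corrector. He shows that it holds one bit for exponentially many steps, and he stores further bits in parallel chains. We study the precision to which a single chain can hold a continuous parameter. We know of no earlier bound for this problem that ranges over all correctors.

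Our construction uses three existing ideas. Lie brackets generate high Fourier modes from low ones in control theory (Agrachev and Sarychev, 2005). Nested group commutators underlie the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006). We remove errors by Maurey's random sampling method (Pisier, 1981).

## 3. Overall Training Procedure

We follow Algorithm 1 of Gillman et al. (2024), with augmentation ratio $\lambda=m/n$, and we allow the corrector to vary with time.

> **Algorithm 1: Retraining with scheduled pointwise correction**
>
> **Input:** initial parameter $\theta_0$, real data $x_1,\dots,x_n$, correctors $\Pi_1,\Pi_2,\dots$
>
> **For** $t=1,\dots,T$:
> 1. Draw $\tilde x_1,\dots,\tilde x_m$ independently from $p_{\theta_{t-1}}$.
> 2. Replace each $\tilde x_i$ by $\Pi_t(\tilde x_i)$.
> 3. Let $\theta_t$ be the maximum likelihood estimate on the $n$ real and $m$ corrected points.

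The real data are drawn independently from $p_{\theta^\star}$, and $n=0$ is allowed. We give the loop a perfect start, $\theta_0=\theta^\star$. This idealizes a well-trained model for which only $n$ real points remain available.

## 4. Theoretical Analysis

### 4.1 Preliminaries

Let $p_\theta$ be a regular minimal exponential family with sufficient statistic $S$. We index it by its mean $\theta=\mathbb E_\theta S$, which ranges over an open set $\Theta\subset\mathbb R^d$. Examples include Gaussians with unknown mean and covariance, categorical distributions, and finite log-linear models. The update is
$$\theta_t=\frac1{n+m}\Big(\sum_{i=1}^nS(x_i)+\sum_{i=1}^mY_{t,i}\Big),\qquad Y_{t,i}=S(\Pi_t(\tilde x_i)).\tag{1}$$
A run that leaves $\Theta$ counts as a failure.

**Definition 4.1.** A *pointwise corrector* is a measurable map on the sample space. It may use randomness that is independent across samples and generations. A schedule $(\Pi_t)$ is *$(\delta,T)$-stable on* $\mathcal B\subset\Theta$ if, for every $\theta^\star\in\mathcal B$,
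$$\mathbb P\Big(\max_{t\le T}|\theta_t-\theta^\star|\le\delta\Big)\ge0.99 .$$

The set $\mathcal B$ represents expert knowledge. The schedule is chosen in advance and may depend on $\mathcal B,\delta,T,m,n$ in any way. It must then work for each truth in $\mathcal B$.

### 4.2 Assumptions

Fix a compact set $\mathcal K\subset\Theta$. Constants depend only on the family and $\mathcal K$.

**Assumption 4.2.** The following hold for a small constant $c$ and a large constant $C$.

1. $\mathcal B\subset\mathcal K$ is a closed ball of radius $\eta$, and $L:=\log_2(\eta/\delta)\ge C$.
2. $n\le c\delta^{-2}$.

These conditions say that neither the expert knowledge nor the real data already determines $\theta^\star$ to accuracy $\delta$.

### 4.3 The Limits of Pointwise Correction

**Theorem 4.3 (Lower Bound for Pointwise Correction).** *There are constants $c,C>0$ with the following property. Suppose Assumption 4.2 holds and a schedule is $(\delta,T)$-stable on $\mathcal B$. Then*
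$$T\le Cm\delta^2$$
*in each of these cases:*

- *(a) $\log_2m\le\frac12L^2-CL\log L$;*
- *(b) $\Pi_1=\Pi_2=\cdots$ and $\log_2m\le c(\eta/\delta)^{1/3}$.*

The proof is in Appendix A.

**Remark 4.4.** With no corrector and $n=0$, the process $\theta_t$ is a martingale with step variance $O(1/m)$. By Doob's inequality it stays within $\delta$ for order $m\delta^2$ generations. So in this range, correction gains at most a constant factor.

**Remark 4.5.** The theorem does not contradict the results of Gillman et al., which concern $\pi_\gamma$. It shows that the large-$\lambda$ regime of their conjecture cannot be reached with polynomial sample sizes by pointwise correctors that know only $\mathcal B$. In that regime, some resource like the access to the target in their Appendix C is necessary.

The idea of the proof is as follows. To stop diffusion, the average dynamics must vary at the scale $\delta$. A single generation cannot do this, because averaging over samples makes its mean map smooth. Fine structure must therefore be built by composition, while no partial composition moves a point by much more than $\delta$. Under this constraint, passing from frequency $k$ to frequency $2k$ multiplies the required time by about $1/(k\delta)$. The product of these factors over dyadic $k$ is $2^{L^2/2}$.

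## 5. Toy Example: Gaussian

Let $p_\theta=\mathcal N(\theta,I_d)$ and $n=0$. Constants may depend on $d$.

The first three rows of the table are elementary. The uncorrected loop is a Gaussian random walk. The ideal correction divides the error by $1+\gamma$ before new noise is added. If the model is rounded to the grid $(\delta/\sqrt d)\mathbb Z^d$ before sampling, the grid point stays fixed with high probability once $m\ge C\delta^{-2}\log(2T)$.

The next theorem shows that pointwise edits can imitate rounding, at the price identified in Theorem 4.3.

**Theorem 5.1 (Stability Without an Oracle).** *Let $\delta$ be small enough and $L=\log_2(1/\delta)$. There is a periodic schedule of deterministic correctors, depending only on $\delta$ and $d$, with $|\Pi_t(x)-x|\le\delta$ for all $x$. It is $(\delta,T)$-stable on all of $\mathbb R^d$ whenever*
$$m\ge2^{L^2/2+CL\log L}\log(2T).$$

The proof is in Appendix B.

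The two theorems give a sharp transition. For fixed $\epsilon>0$ and small $\delta$, the best lifetime is $O(m\delta^2)$ at $m=2^{(1/2-\epsilon)L^2}$. At $m=2^{(1/2+\epsilon)L^2}$ it is at least $\exp(m^{c_\epsilon})$ for some $c_\epsilon>0$. By Theorem 4.3(b), no fixed corrector achieves this.

**Corollary 5.2.** *Let $\delta^\star(m,T)$ be the infimum of the $\delta$ for which some schedule is $(\delta,T)$-stable on the unit ball. Uniformly for $m\le T\le m^{10}$,*
$$\delta^\star(m,T)=2^{-\sqrt{2\log_2m}\,+\,O(\log\log m)}.$$

*Proof.* Take $L=\sqrt{2\log_2m}\pm C'\log\log m$ with $C'$ large. With the plus sign, Theorem 4.3(a) would force $T\le Cm\delta^2<m$, so this accuracy and all finer ones are unattainable. With the minus sign, Theorem 5.1 applies. ∎

## 6. Conclusion

Idealized correction knows the target and acts on distributions. A corrector that gives up only the first property can still stabilize a loop cheaply. One that gives up both needs quasi-polynomially many samples before it gains more than a constant factor, and for Gaussian means that number suffices. It remains open whether similar thresholds govern filters that discard samples, or models outside exponential families. Appendix C discusses the scope of the results.

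## Appendix A. Mathematical Theory: The Proof of Theorem 4.3

### A.1 Mathematical Setup and Notation

Let $z_0$ be the center of $\mathcal B$, and write $B_\rho=B(z_0,\rho)$. Put $\|\nabla^ju(x)\|=\sup_{|w|=1}|\partial_w^ju(x)|$. This equals the norm of $\nabla^ju(x)$ as a multilinear map (Banach, 1938).

We use the following standard facts.

- **Exponential families** (Brown, 1986). On $\mathcal K$, the covariance of $S$ and the Fisher information are bounded. There is $c_0>0$ such that, for bounded $f$, the map $\theta\mapsto\mathbb E_\theta f$ extends holomorphically to the complex ball of radius $c_0$ about each point of $\mathcal K$. Its modulus there is at most $2\|f\|_\infty$.
- **Kolmogorov (1939).** For $g\in C^r(\mathbb R)$ and $0\le j\le r$, we have $\|g^{(j)}\|_\infty\le\frac\pi2\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r}$.
- **Kellogg (1928).** A real polynomial $P$ of degree at most $N$ satisfies $\sup|\nabla P|\le N^2h^{-1}\sup|P|$ on any ball of radius $h$.
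- **Lévy.** Independent symmetric random vectors satisfy $\mathbb P(\max_i|W_i|>x)\le2\,\mathbb P(|\sum_iW_i|>x)$.
- **Berry–Esseen.** A sum of i.i.d. centered variables bounded by $h$, with total variance $s^2$, is within $h/s$ of $\mathcal N(0,s^2)$ in Kolmogorov distance.

Put $\Delta=C_2\delta$, and suppose for a contradiction that $T>C_1m\delta^2$. We choose constants in this order: $C_2$, then $\varepsilon_0$ in Lemma A.4, then $C_1$, then the constants of the theorem. Constants written $C$ or $c$ in Lemmas A.1–A.4 do not depend on $C_1$ or $C_2$.

The parameter $\theta_1$ is computed from $n+m$ independent draws from $p_{\theta^\star}$. It distinguishes truths at distance $3\delta$, whose Kullback–Leibler divergence is $O(\delta^2)$. Pinsker's inequality gives $(n+m)\delta^2\ge c$. Since $n\delta^2$ is small, $m\delta^2\ge c$ for a smaller $c$.

We may therefore shorten the horizon so that
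$$\tfrac12C_1m\delta^2\le T\le C_1m\delta^2.\tag{2}$$
For large $L$ we also have $T\le m$ and $\ell:=\lceil\log_2m\rceil\ge L$.

### A.2 Reduction to Bounded Corrections

Define the *clipped loop* by replacing $Y_{t,i}$ with $z_0$ whenever
$$|Y_{t,i}-z_0|>\Lambda:=10m\delta+\eta .$$
Note that $\Lambda\le Cm\delta$. Let $F_t(\theta)$ be the mean of one clipped term when the sample is drawn from $p_\theta$. The maps $F_t$ do not depend on $\theta^\star$.

Write $\bar Y_t$ for the average of the $m$ terms, and put $\xi_t=\bar Y_t-F_t(\theta_{t-1})$ in the clipped loop.

Fix $\theta^\star$ and the real data. Step $t$ *succeeds* if $|\theta_t-\theta^\star|\le\delta$. A state in $B(\theta^\star,\delta)$ is *safe* for step $t$ if the clipped step from it succeeds with probability at least $1/2$.

**Lemma A.1.** *For each $\theta^\star\in B_{3\eta/4}$, there is a real dataset for which the clipped loop has the following properties.*

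1. *A successful step satisfies $|\theta_t-\bar Y_t|\le\delta/T$.*
2. *With probability at least $0.6$, all $T$ steps start from safe states and succeed.*
3. *From a safe state $\theta$,*
$$|F_t(\theta)-\theta^\star|\le C\delta,\qquad \mathbb E|\xi_t|^4\le C\delta^2\,\mathbb E|\xi_t|^2 .$$

*Proof.* **Part 1.** Suppose $n\ge1$, and let $\bar S$ be the average of $S$ over the real data. By Chebyshev's inequality, $|\bar S-\theta^\star|\le C/\sqrt n$ with probability $0.99$. So some dataset with this property gives the original loop a failure probability of at most $0.02$. Fix it.

By (1), $\theta_t-\bar Y_t=\frac nm(\bar S-\theta_t)$. On a successful step, its norm is at most $(C\sqrt n+n\delta)/m$. By (2), this is at most $\delta/T$ once $n\delta^2$ is small in terms of $C_1$. For $n=0$ there is nothing to prove.

**Part 2.** Suppose a step of the original loop fails with probability $\varphi$ from a given state. By Part 1, $\mathbb P(|\bar Y-\theta^\star|>2\delta)\le\varphi$. We claim that clipping occurs in this step with probability at most $5\varphi$. We may assume $\varphi<1/5$.

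Lévy's inequality, applied to differences with an independent copy, gives
$$\mathbb P\big(\max_i|Y_i-Y_i'|>4m\delta\big)\le4\varphi .$$
Choose $y$ with $\mathbb P(|Y_1-y|>4m\delta)\le\mathbb P(|Y_1-Y_1'|>4m\delta)$. By independence, $\max_i|Y_i-y|\le4m\delta$ except with probability $4\varphi$. This event meets $\{|\bar Y-\theta^\star|\le2\delta\}$, so $|y-\theta^\star|\le6m\delta$. Hence no term is clipped on this event, which proves the claim.

Summing over the steps up to the first failure, the clipped loop fails with probability at most $6\cdot0.02=0.12$. It therefore reaches an unsafe state before failing with probability at most $0.24$. This proves Part 2.

**Part 3.** The noise $\xi_t$ is a sum of $m$ i.i.d. centered vectors of norm at most $h=2\Lambda/m\le C\delta$. From a safe state, each coordinate of $\bar Y_t$ lies in an interval of length $4\delta$ with probability at least $1/2$. If that coordinate has standard deviation $s$, Berry–Esseen gives $\frac12\le(4\delta+2h)/s$.

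So $\sigma^2:=\mathbb E|\xi_t|^2\le C\delta^2$, and Chebyshev's inequality gives the bound on $F_t(\theta)$. Finally, $\mathbb E|\xi_t|^4\le3\sigma^4+h^2\sigma^2\le C\delta^2\sigma^2$. ∎

### A.3 Two Smoothness Estimates

Write
$$F_t\circ\cdots\circ F_{s+1}=\mathrm{id}+u_{s,t},\qquad u_{t,t}=0 .$$

**Lemma A.2 (One generation is smooth).** *Let $u=F_t-\mathrm{id}$ and $\alpha\ge\delta/m$. Let $B(x,h)\subset\mathcal B$ with $C\ell^2\delta\le h\le c_0/2$. If $|u|\le\alpha$ on a $2\delta$-dense subset of $B(x,h)$, then*
$$\|\nabla^ju(x)\|\le5\alpha\,(C\ell^2/h)^j\qquad(0\le j\le\ell).$$
*If $B(x,h)\subset B_{3\eta/4}$, the hypothesis on $u$ holds with $\alpha=C\delta$.*

*Proof.* On the complex ball of radius $c_0$ about $x$, we have $|u|\le Cm\delta$. So the Taylor polynomial $P$ of some degree $N\le C\ell$ satisfies $|u-P|\le\delta/m\le\alpha$ on the complex ball of radius $h$.

On $B(x,h)$, Kellogg's inequality gives
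$$\sup|P|\le2\alpha+2\delta N^2h^{-1}\sup|P| .$$
Hence $\sup|P|\le4\alpha$, and iterating Kellogg's inequality gives $\|\nabla^jP(x)\|\le4\alpha(N^2/h)^j$. Cauchy's estimate gives $\|\nabla^j(u-P)(x)\|\le\alpha j!/h^j$. Adding these proves the bound.

For the last claim, Lemma A.1 provides a safe state within $\delta$ of every $\theta^\star\in B(x,h-\delta)$. At each such state $|u|\le C\delta$. ∎

The next lemma localizes Kolmogorov's inequality. Its constant must not grow exponentially in $r$, since that would change the constant $1/2$ in the theorem.

**Lemma A.3 (Local interpolation).** *Let $r\ge2$. If $|u|\le\Delta$ and $\|\nabla^ru\|\le\Delta k^r$ on $B(x,4r^3/k)$, then $\|\nabla^ju(x)\|\le5\Delta k^j$ for $0\le j\le r$.*

*Proof.* Restrict to a line, pair with a unit vector, and rescale. It suffices to treat a real function $f$ with $|f|,|f^{(r)}|\le1$ on $[-4r^3,4r^3]$.

The $j$th central difference of $f$ at $y$, with step $2$, has modulus at most $2^j$. It equals $2^jf^{(j)}(y')$ for some $|y'-y|\le j$. Therefore
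$$|f^{(j)}(y)|\le1+j\sup_{|y'-y|\le j}|f^{(j+1)}(y')| .$$
By downward induction, $|f^{(r-i)}|\le r^i$ on $|y|\le4r^3-r^2$ for $0\le i\le r$.

Let $\chi$ be the indicator of $\{|y|\le(r+1)r^2+1\}$ convolved $r+1$ times with the uniform density on $[-r^2,r^2]$. Then $\chi=1$ near $0$, its support lies in $|y|\le4r^3-r^2$, and $|\chi^{(i)}|\le r^{-2i}$ for $i\le r$.

Leibniz's rule gives $|(\chi f)^{(r)}|\le(1+1/r)^r\le e$. Kolmogorov's inequality for $\chi f$ gives $|f^{(j)}(0)|\le\pi e/2<5$. ∎

### A.4 Smooth Dynamics Cannot Stop Diffusion

**Lemma A.4.** *For $C_2$ large enough, there is $\varepsilon_0>0$ with the following property. Let $\theta^\star\in B_{3\eta/4}$, $0\le s<t\le T$, and $k\Delta\le\varepsilon_0$. Suppose that on $B(\theta^\star,1/k)$,*
$$\|\nabla^ju_{i,t}\|\le20\Delta k^j\qquad(s\le i\le t,\ \ j=0,1,2).$$
*Then $|u_{s,t}(\theta^\star)|\le\Delta/2$ and $t-s\le Cm\Delta^2$.*

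*Proof.* **We first build an approximate martingale.** Let $\chi$ be a smooth cutoff at scale $1/k$, equal to $1$ on $B(\theta^\star,1/(2k))$ and supported in $B(\theta^\star,1/k)$. Put $G_i=\mathrm{id}+\chi u_{i,t}$. On all of $\mathbb R^d$,
$$|G_i-\mathrm{id}|\le20\Delta,\qquad\|\nabla G_i-I\|\le\tfrac12,\qquad\|\nabla^2G_i\|\le C\Delta k^2 .$$
By Lemma A.1(3), $G_{i-1}=G_i\circ F_i$ near every state that is safe for step $i$.

By Lemma A.1(2) and the Markov property, we can fix a state $\theta_s\in B(\theta^\star,\delta)$ from which steps $s+1,\dots,t$ are all safe and successful with probability at least $0.6$. Run the clipped loop from this state. Stop at the first time $\tau\ge s$ at which $\tau=t$, or a step has just failed, or the state is unsafe for the next step. Then $\mathbb P(\tau=t)\ge0.6$.

If step $\tau$ failed, redefine $\theta_\tau=\bar Y_\tau$. For $s<i\le\tau$ we then have
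$$\theta_i=F_i(\theta_{i-1})+\xi_i+\zeta_i,\qquad|\zeta_i|\le\delta/T .$$
Put $Z_i=G_i(\theta_i)-\theta^\star$. Taylor's formula gives
$$Z_i-Z_{i-1}=\nabla G_i(F_i(\theta_{i-1}))\,\xi_i+R_i,\qquad|R_i|\le C\Delta k^2|\xi_i|^2+2\delta/T.\tag{3}$$
The first term has conditional mean zero.

**Next we bound the total noise** $Q=\mathbb E\sum_{s<i\le\tau}|\xi_i|^2$, which is finite because of clipping. Lemma A.1(3) gives $\mathbb E\max_{s<i\le\tau}|\xi_i|^4\le C\delta^2Q$, and hence
$$\mathbb E|\theta_\tau-\theta^\star|^2\le C\delta^2+C\delta\sqrt Q.\tag{4}$$

For $i\le\tau$ we have $|Z_{i-1}|\le21\Delta$ and $|Z_i-Z_{i-1}|\ge\frac12|\xi_i+\zeta_i|$. Expand $|Z_i|^2-|Z_{i-1}|^2$, sum over $i$, and use (3). This gives
$$\mathbb E|Z_\tau|^2\ge Q/8-\delta^2-42\Delta\,(C\Delta k^2Q+2\delta).$$
Also $|Z_\tau|\le20\Delta+|\theta_\tau-\theta^\star|$. For small $\varepsilon_0$, these bounds and (4) give $Q\le C\Delta^2+C\delta\sqrt Q$. Therefore
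$$Q\le C\Delta^2,\qquad\mathbb E|\theta_\tau-\theta^\star|\le C\sqrt{\delta\Delta}.\tag{5}$$

**Now we bound the displacement.** For each $i\in[s,t]$, (3) and (5) give
$$|\mathbb E(Z_{\tau\wedge i}-Z_s)|\le C\Delta^3k^2+2\delta\le3\delta,$$
provided $\varepsilon_0$ is small in terms of $C_2$. Put $y_i=G_i(\theta^\star)$. Each $G_i$ is $2$-Lipschitz, so (5) yields
$$|\mathbb E(y_{\tau\wedge i}-y_s)|\le C\sqrt{\delta\Delta}.$$

Choose $i$ to maximize $|y_i-y_s|$. Since $\mathbb P(\tau\ge i)\ge0.6$, the left side is at least $(0.6-0.4)|y_i-y_s|$. Thus
$$|u_{s,t}(\theta^\star)|=|y_s-y_t|\le C\sqrt{\delta\Delta}\le\Delta/2$$
for large $C_2$.

**Finally we bound the duration.** At a safe state, the identity $G_{i-1}=G_i\circ F_i$ forces $\|\nabla F_i\|\ge1/3$. The Cramér–Rao inequality then gives $\mathbb E[|\xi_i|^2\mid\theta_{i-1}]\ge c/m$. Hence $Q\ge0.6\,c\,(t-s)/m$, and (5) completes the proof. ∎

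Choose $C_1$ so large that the conclusion $T\le Cm\Delta^2$ contradicts (2). It now suffices to verify the hypothesis of Lemma A.4 for $(s,t)=(0,T)$ at a single point.

### A.5 Scheduled Correctors: Proof of Part (a)

For $\rho\le\eta/2$, let $\mathsf P(q,r,k,\rho)$ be the statement that on $B_\rho$,
$$|u_{s,t}|\le\Delta\quad\text{and}\quad\|\nabla^ru_{s,t}\|\le\Delta k^r\qquad\text{whenever }0\le s\le t\le T,\ \ t-s\le q .$$
Define
$$k_r=\frac{2^{-r}}{L^2\Delta}.$$

**Lemma A.5 (Doubling).** *Let $2\le r\le L$, $k\le k_r$, and $\rho'=\rho-5r^3/k>0$. If $\mathsf P(q,r,k,\rho)$ holds, then $2q<T$, and $\mathsf P(2q,r,k',\rho')$ holds with $(k')^r=2^{1+1/L}k^r$.*

*Proof.* For $t-s\le2q$, write $u_{s,t}=u+v\circ(\mathrm{id}+u)$, where $u$ and $v$ each cover at most $q$ steps. By Lemma A.3, their derivatives of order $j\le r$ are at most $5\Delta k^j$ on $B_{\rho-4r^3/k}$. We work on the ball that is smaller by a further $\Delta$.

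Put $\mu=5\Delta k$, so that $\mu2^r\le5/L^2$. Expand $\partial_w^j[v\circ(\mathrm{id}+u)]$ by Faà di Bruno's formula. The terms are dominated, one by one, by those of the $j$th derivative at $y=0$ of
$$5\Delta\exp\big(ky+\mu(e^{ky}-1)\big).$$
Since $1+l\le2^l$, that derivative is
$$5\Delta k^j\,e^{-\mu}\sum_{l\ge0}\frac{\mu^l}{l!}(1+l)^j\le5\Delta k^je^{\mu2^j}.$$

The only term with no derivative of $u$ is $(\partial_w^jv)\circ(\mathrm{id}+u)$, and its majorant is $5\Delta k^j$. The remaining terms therefore total at most
$$5\Delta k^j(e^{\mu2^j}-1)\le30L^{-2}\Delta k^j .$$
Using the hypothesis itself for the two leading terms of order $r$, we get
$$\|\nabla^ru_{s,t}\|\le(2+30L^{-2})\Delta k^r\le\Delta(k')^r,\qquad\|\nabla^ju_{s,t}\|\le11\Delta k^j\quad(j\le2).$$

Since $k\Delta\le L^{-2}\le\varepsilon_0$, Lemma A.4 applies at every point of $B_{\rho'}$. It restores the bound $|u_{s,t}|\le\Delta$. If $2q\ge T$, it also applies to $(0,T)$, contradicting the choice of $C_1$. ∎

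Let $r_0$ be the largest integer with $k_{r_0}\ge2L^6/\eta$. Then $r_0=L-O(\log L)$. We run stages $r=r_0,r_0-1,\dots,6$. Stage $r$ begins with $\mathsf P(q,r,k,\rho)$ for
$$k^r=5\cdot2^{-r}k_r^r.\tag{6}$$

To start, apply Lemma A.2 with $h=c\eta$ and $\alpha=C\delta$. In case (a) we have $\ell\le L^2$, so on $B_{\eta/2}$,
$$\|\nabla^ju_{t-1,t}\|\le\Delta(CL^4/\eta)^j\qquad(j\le L).$$
This gives the start of stage $r_0$, with $q=1$ and $\rho=\eta/2$.

In stage $r$, apply Lemma A.5 exactly $r-5$ times. The condition $k\le k_r$ persists, because
$$5\cdot2^{-r}\cdot2^{(r-5)(1+1/L)}\le1 .$$
At the end of the stage, $\mathsf P$ holds with $k=k_r$. Since $k_{r-1}=2k_r$, Lemma A.3 gives
$$\|\nabla^{r-1}u_{s,t}\|\le5\Delta k_r^{r-1}=5\cdot2^{-(r-1)}\Delta k_{r-1}^{r-1}$$
on a slightly smaller ball. This is (6) for the next stage.

Throughout, $k\ge L^6/\eta$. There are at most $L^2$ operations, each reducing the radius by at most $5\eta/L^3$. So the radius stays above $\eta/4$, and every doubling is valid. Consequently
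$$\log_2m\ge\log_2T>\sum_{r=6}^{r_0}(r-5)=\tfrac12L^2-O(L\log L).$$
This contradicts (a) when its constant $C$ is large. ∎

### A.6 Fixed Correctors: Proof of Part (b)

Now $F_t=F=\mathrm{id}+u$ for all $t$. Take $h=c\eta/\ell$ with $c$ small, and let $k=C\ell^2/h$ be the scale in Lemma A.2. Then $k=O(\ell^3/\eta)$, so hypothesis (b) makes $k\Delta$ as small as we wish.

We show by induction on $j$ that, for $q=2^j$,
$$q\le T\quad\text{and}\quad|u|\le\Delta/q\ \text{ on }B_{\rho_j},\qquad\rho_j=\eta/2-3jh .$$
We need only $j\le\ell+1$, so the radii stay above $\eta/4$. The case $j=0$ is Lemma A.2.

Assume the claim for $j$. Lemma A.2 with $\alpha=\Delta/q$ gives $\|\nabla^iu\|\le5\Delta k^i/q$ for $i\le2$ on $B_{\rho_j-h}$. Orbits starting in $B_{\rho_j-2h}$ move by at most $2\Delta\le h$ in $2q$ steps. By the chain rule, on that ball,
$$\|\nabla^i(F^t-\mathrm{id})\|\le11\Delta k^i\qquad(t\le2q,\ i\le2).$$

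Lemma A.4 therefore applies on $B_{\rho_{j+1}}$. It gives $2q<T$ and $|F^{2q}(x)-x|\le\Delta/2$. Moreover,
$$|F^{2q}(x)-x-2q\,u(x)|\le2q\cdot\frac{5\Delta k}{q}\cdot2\Delta\le\frac\Delta2 .$$
Hence $|u|\le\Delta/(2q)$ on $B_{\rho_{j+1}}$, which completes the induction.

At $j=\ell+1$ we obtain $T\ge2^{\ell+1}>m$, a contradiction. ∎

## Appendix B. Mathematical Theory: The Proof of Theorem 5.1

We correct each coordinate separately. After replacing $\delta$ by $\delta/\sqrt d$, it suffices to treat one coordinate with failure probability $0.01/d$. Round $L$ up to an integer, and set
$$a=2^{-L-9}L^{-6}.$$

We work in the variable $y=\theta/2$. The plan is to compose low-frequency maps into an approximation of $y\mapsto y+a\cos(\kappa y)$ with $\kappa\asymp1/\delta$. This map traps the parameter in an interval of length $O(\delta)$.

### B.1 Composing Maps Near the Identity

For a real $2\pi$-periodic function $u$, define
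$$\|u\|_w=\sum_{j\in\mathbb Z}|\hat u_j|e^{w|j|}.$$
This norm is submultiplicative and translation invariant. It satisfies $\|u^{(l)}\|_w\le l!\,h^{-l}\|u\|_{w+h}$.

**Lemma B.1.** *Let $\Phi_i=\mathrm{id}+u_i$.*

1. *Suppose $b=\sum_{i\le M}\|u_i\|_{w+h}\le h/16$ and $\sigma_i\in\{\pm1\}$. Then $\Phi_M^{\sigma_M}\circ\cdots\circ\Phi_1^{\sigma_1}=\mathrm{id}+z$, where*
$$\|z\|_w\le2b,\qquad\Big\|z-\sum_i\sigma_iu_i\Big\|_w\le Cb^2/h .$$
2. *Suppose $b=\|u_1\|_{w+h}+\|u_2\|_{w+h}\le h/32$. Then $\Phi_2^{-1}\circ\Phi_1^{-1}\circ\Phi_2\circ\Phi_1=\mathrm{id}+v$, where*
$$\|v-(u_2'u_1-u_1'u_2)\|_w\le Cb^3/h^2 .$$

*Proof.* Each $\Phi_i$ is an increasing diffeomorphism, since $|u_i'|<1$. For $\|z\|_w\le h/2$, the $l$th term of the series
$$u(\cdot+z)=\sum_l u^{(l)}z^l/l!$$
has norm at most $\|u\|_{w+h}(\|z\|_w/h)^l$. On this ball, $z\mapsto u(\cdot+z)$ is bounded by $2\|u\|_{w+h}$ and has Lipschitz constant at most $4\|u\|_{w+h}/h$.

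Composing $\mathrm{id}+z$ on the left with $\mathrm{id}+u$ replaces $z$ by $z+u(\cdot+z)$. Composing with the inverse replaces $z$ by the solution of $z^+=z-u(\cdot+z^+)$, which exists by the contraction principle. In both cases the increment has norm at most $2\|u\|_{w+h}$, and it differs from $\pm u$ by $O(\|u\|_{w+h}\,b/h)$. Summing proves Part 1.

For Part 2, keep the linear term of the series. Up to errors $O(b^3/h^2)$, the four successive displacements are
$$u_1,\qquad u_1+u_2+u_2'u_1,\qquad u_2+u_2'u_1-u_1'u_2,\qquad u_2'u_1-u_1'u_2 .\qquad∎$$

### B.2 Elementary Maps

Call $y\mapsto y+a\cos(j(y+s))$, for $j\in\{1,2\}$ and $s\in\mathbb R$, an *elementary map*. Inverses of these maps are also called elementary.

**Lemma B.2.** *For each elementary map $g$, there is a corrector $\Pi_g$ with $|\Pi_g(x)-x|\le Ca$ such that, for $X\sim\mathcal N(2y,1)$,*
$$\big|\tfrac12\mathbb E\,\Pi_g(X)-g(y)\big|\le2^{-L^2}\qquad\text{for all }y .$$

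*Proof.* Write $g=\mathrm{id}+u$, and apply Lemma B.1(1) with $M=1$ and $h=1$. Taking $w=1$ gives $\|u\|_1\le Ca$. Taking $w$ with $ae^{2(w+1)}=1/16$ gives $|\hat u_j|\le(Ca)^{|j|/2}$. Define
$$\Pi_g(x)=x+2\sum_{|j|\le2L}\hat u_j\,e^{j^2/8}e^{ijx/2}.$$

Since $\mathbb Ee^{ijX/2}=e^{-j^2/8}e^{ijy}$, the bias is at most $\sum_{|j|>2L}|\hat u_j|\le2^{-L^2}$.

The terms with $|j|\le8$ move $x$ by at most $2\|u\|_1$. For $9\le|j|\le2L$,
$$|\hat u_j|e^{j^2/8}\le(Cae^{L/2})^{|j|/2}\le2^{-L|j|/8},$$
and these terms sum to at most $a$ for large $L$. ∎

### B.3 Doubling the Frequency

A *word* is a finite sequence of elementary maps, and its *product* is their composition. Words can be inverted. They can also be *translated*, by replacing each $g$ with $g(\cdot+s)-s$. Translation turns a product $\mathrm{id}+u$ into $\mathrm{id}+u(\cdot+s)$.

Set $J=L+8$, $\kappa_0=2$, and
$$\kappa_{j+1}=2\kappa_j-\lceil\kappa_j/L\rceil .$$
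Then $\kappa_{j+1}\ge\frac32\kappa_j$ and $\kappa_{j+1}-1\ge(2-1/L)(\kappa_j-1)$. So for $j\le J$,
$$2^{j-2}\le\kappa_j\le2^{j+1},\qquad a\kappa_j\le L^{-6}.$$
Put $N_0=1$ and $N_{j+1}=36LN_j/(a\kappa_j)$.

**Proposition B.3.** *For each $j\le J$ and each integer $1\le\nu\le\kappa_j$, there is a word of length at most $N_j$ with the following properties.*

1. *Its product is $\mathrm{id}+u$, where $\|u-a\cos(\nu\,\cdot)\|_{1/\kappa_j}\le aL^{-2}$.*
2. *The product of each prefix is a composition of at most $j+1$ maps $\mathrm{id}+z$, each with $\|z\|_{1/\kappa_j}\le CLa$.*

*Proof.* For $j=0$, use a single elementary map. Assume the claim for $j$, and write $\kappa=\kappa_j$. The existing words still serve for $\nu\le\kappa$. So let $\nu=\kappa+l\le\kappa_{j+1}$ with $l\ge1$. Then $\kappa-l\ge\kappa/L$.

**We first create frequency $\nu$.** Let $\Phi_1$ and $\Phi_2$ be the products for frequencies $\kappa$ and $l$. Their displacements have norm at most $3a$ at width $1/\kappa$. Let $\Psi=\mathrm{id}+v$ be their commutator. By Lemma B.1(2), in the norm of width $0.8/\kappa$,
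$$v=a^2\Big[\frac{\kappa-l}2\sin(\nu y)+\frac{\kappa+l}2\sin((\kappa-l)y)\Big]+O(a^2\kappa L^{-2}).$$
Therefore
$$b:=\|v\|_{0.8/\kappa}\le Ca^2\kappa,\qquad|\hat v_\nu|\ge\frac{a^2\kappa}{8L}.$$

**Next we amplify this frequency and suppress the others.** Let $M=\lceil a/|\hat v_\nu|\rceil\le9L/(a\kappa)$. Draw $M$ independent pairs $(s_i,\sigma_i)$. Here $s_i$ is uniform on $[0,2\pi]$, and $\sigma_i\in\{\pm1\}$ has conditional mean $\cos(\nu s_i+\arg\hat v_\nu)$. Then
$$\mathbb E\,\sigma_iv(y+s_i)=|\hat v_\nu|\cos(\nu y).$$

The $p$th Fourier coefficient of $\sum_i\sigma_iv(\cdot+s_i)$ has standard deviation at most $\sqrt M|\hat v_p|$. Summing over $p$ with the weights of the norm, some choice of the pairs satisfies
$$\Big\|\sum_i\sigma_iv(\cdot+s_i)-M|\hat v_\nu|\cos(\nu\,\cdot)\Big\|_{0.8/\kappa}\le\sqrt M\,b\le CaL^{-5/2}.$$

Fix this choice. Concatenate the commutator words, translating the $i$th by $s_i$ and inverting it if $\sigma_i=-1$. The new word has length at most $4MN_j\le N_{j+1}$.

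Apply Lemma B.1(1) with $w=2/(3\kappa)\ge1/\kappa_{j+1}$ and $w+h=0.8/\kappa$. The displacement of the new product differs from the sum above by at most $C\kappa(Mb)^2\le CaL^{-4}$. Replacing $M|\hat v_\nu|$ by $a$ costs at most $Cb\le CaL^{-6}$. For large $L$, the three errors total at most $aL^{-2}$. This proves Property 1.

**Finally we control the prefixes.** A prefix of an inverted word has the same product as the full inverse followed by a prefix of the original word. So each prefix of the new word acts in three parts:

- some complete translates of $\Psi^{\pm1}$;
- at most four translates of $\Phi_1^{\pm1}$ or $\Phi_2^{\pm1}$;
- a translated prefix of a word from level $j$.

By Lemma B.1(1), the first two parts together form one map $\mathrm{id}+z$ with
$$\|z\|_{1/\kappa_{j+1}}\le2(Mb+12a)\le CLa .$$
The factors of the third part keep their earlier bounds. This proves Property 2, with a constant that does not grow with $j$. ∎

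### B.4 Stability for Finite Sampling

Take the word $g_1,\dots,g_N$ for $\nu=\kappa:=\kappa_J\ge2^{L+6}$. Its length satisfies
$$\log_2N\le\sum_{j<J}\big(L-j+O(\log L)\big)=\tfrac12L^2+O(L\log L).$$
The schedule repeats $\Pi_{g_1},\dots,\Pi_{g_N}$ periodically. By Lemma B.2, it moves each sample by at most $Ca\le\delta$.

Let $W_i=g_i\circ\cdots\circ g_1$ and $H_i=W_i^{-1}$. By Proposition B.3(2) and Lemma B.1(1), both have the form $\mathrm{id}+z$ with $\|z\|_{1/(2\kappa)}\le CL^2a$. Since $a\kappa\le L^{-6}$,
$$|z|\le1/\kappa,\qquad|z'|\le1/2,\qquad|z''|\le\kappa.\tag{7}$$

Consider one period, with states $y_0,\dots,y_N$. By Lemma B.2,
$$y_i=g_i(y_{i-1})+\xi_i+\zeta_i,\qquad|\zeta_i|\le2^{-L^2}.$$
The noise $\xi_i$ is conditionally centered and sub-Gaussian with variance proxy $1/m$. Indeed, each term $\Pi_g(X)/2$ is a Gaussian of variance $1/4$ plus a term bounded by $Ca$.

Since $H_i\circ g_i=H_{i-1}$, Taylor's formula and (7) give
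$$H_i(y_i)-y_0=\sum_{l\le i}H_l'(g_l(y_{l-1}))\,\xi_l+O\Big(\kappa\sum_{l\le i}\xi_l^2+N2^{-L^2}\Big).$$

The first sum is sub-Gaussian with variance proxy $4N/m$. Take a union bound over all $T$ generations. With probability at least $1-0.01/d$, all these sums are $O(\sqrt{N\log(2T)/m})$, and all $\xi_l^2$ are $O(\log(2T)/m)$.

The hypothesis of the theorem ensures $m\ge C'Na^{-2}\log(2T)$ with $C'$ large. On this event, in every period, $|H_i(y_i)-y_0|\le a/4$. Hence
$$|y_i-W_i(y_0)|\le a/2.\tag{8}$$

Choose $y_-\le\theta^\star/2\le y_+$, each within $2\pi/\kappa$ of $\theta^\star/2$, with $\cos(\kappa y_-)=1$ and $\cos(\kappa y_+)=-1$. The map $W_N$ is increasing. By Proposition B.3(1), it sends $[y_-,y_+]$ into $[y_-+a/2,\ y_+-a/2]$.

By (8) and induction, every period starts in $[y_-,y_+]$. By (7) and (8), every intermediate state is within $(2\pi+1)/\kappa+a/2\le8/\kappa$ of $\theta^\star/2$. Therefore
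$$|\theta_t-\theta^\star|\le16/\kappa\le\delta\qquad\text{for all }t\le T .\qquad∎$$

## Appendix C. Discussion: The Main Limitations

The lower bound requires all generations to be accurate simultaneously. It does not cover schemes that tolerate occasional very poor models.

The corrector must be chosen in advance and must work on a full-dimensional ball of possible truths. Anchor-based correctors are covered when the anchors are fixed beforehand, but not when they are fitted to the retained real data. Filters that discard samples are also outside the model.

The matching construction is proved only for Gaussian means, and we do not claim that the exponent $1/3$ for fixed correctors is optimal. All results are asymptotic in fixed dimension. The construction identifies the limit of what pointwise correction can achieve and is not intended as a practical training method.
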